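# Exact Jump Recovery from Gaussian Measurements: SR3 Attains the Sharp Threshold for Quadratic Relaxations of 1D Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse relaxed regularized regression (SR3) reads a support estimate directly from an auxiliary variable. We determine how far this idea goes for one-dimensional total variation (TV). Consider $m$ Gaussian measurements of a step signal of length $n$ with $s$ well-separated jumps, where $s\to\infty$ and $s\le n^{1-\delta}$. We prove three results. (1) If $m=o(n)$, TV-penalized least squares misses the signed jump set at every penalty level, with probability tending to one. (2) Suitably tuned SR3 with the $\ell_1$ penalty finds it with probability tending to one from $(1+\varepsilon)\sqrt{2ns\log s}$ measurements, provided the jumps are large enough relative to the noise. (3) With $(1-\varepsilon)\sqrt{2ns\log s}$ measurements and random jump positions and signs, every $\ell_1$-penalized quadratic relaxation fails with probability bounded away from zero, even if its loss is optimized for the measurement matrix.

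## I. Introduction

For a piecewise constant signal, the quantity of interest is often where it changes. Let

$$y=Ax^\star+\nu\xi,$$

where $A\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have independent standard Gaussian entries and $\nu\ge0$. With $(Cx)_j=x_{j+1}-x_j$, the TV estimator [2] solves

$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda\|Cx\|_1 .\tag{1}$$

The SR3 method of Zheng, Askham, Brunton, Kutz and Aravkin [1] solves instead

$$\min_{x,w}\ \tfrac12\|Ax-y\|^2+\lambda\|w\|_1+\tfrac\kappa2\|Cx-w\|^2 .\tag{2}$$

Their experiment on exact derivatives uses this model and takes the nonzeros of $w$ as the jumps. Their theory covers conditioning, convergence and distance to stationarity. It leaves open when $w$ has the correct support, and whether another relaxation would do better.

The number of measurements needed to recover the *signal* has been studied in detail. For equality-constrained TV minimization, Cai and Xu [3] showed that recovering all signals with $s$ jumps takes $\sqrt{ns}$ measurements, up to logarithms. Genzel, März and Seidel [4] showed that $O(s\log^2n)$ suffice for a fixed signal with nearly evenly spaced jumps. These results do not control the zero pattern when $\lambda>0$.

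That pattern is governed by a dual certificate [5]–[7], which yields Wainwright's threshold $2s\log(n-s)$ for the LASSO [8]. In TV denoising, the certificate degenerates between consecutive jumps of equal sign [9], [10]. Qian and Jia [10] repaired this with the preconditioner of Jia and Rohe [11]. Huang et al. [12] showed that the splitting in (2) can weaken the certificate condition. We know of no earlier sharp measurement threshold for jump identification with $m\ll n$, and of no lower bound for this problem that covers all preconditioners.

**Contributions.** For separated jumps with $s\to\infty$ and $s\le n^{1-\delta}$, we identify the threshold

$$m_*=\sqrt{2ns\log s}.$$

SR3 is consistent just above $m_*$ when the jumps are large enough (Theorem 1). Below $m_*$, no $\ell_1$-penalized quadratic relaxation chosen from $A$ is consistent on random signals (Theorem 2). The unrelaxed problem fails whenever $m=o(n)$ (Proposition 3). Relaxation therefore gives a polynomial gain, and within this class the leading constant of SR3 cannot be improved. The proofs are in the Appendix.

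## II. SR3 for Jump Recovery

Write $w^\star=Cx^\star$. Let $S$ be its support, $s=|S|$, $\sigma\in\{\pm1\}^S$ its signs, and $w_{\min}=\min_{i\in S}|w_i^\star|$. We call $S$ *$\Delta$-separated* if distinct points of $S\cup\{0,n\}$ are at least $\Delta$ apart. The signal is always independent of $(A,\xi)$.

### A. Value Functions and Quadratic Relaxations

Put $p=m-1$. Let $O\in\mathbb R^{p\times m}$ have orthonormal rows orthogonal to $A\mathbf 1$, chosen as a function of $A\mathbf 1$. Set

$$B=OAC^+,\qquad D=CC^\top,\qquad \xi'=O\xi .$$

Then $Oy=Bw^\star+\nu\xi'$. Since $A\mathbf 1$ and $AC^+$ are independent, the rows of $B$ are independent $N(0,D^{-1})$ vectors, that is, Gaussian random walk bridges.

Denote the columns of $B$ by $b_j$, and put $b_0=b_n=0$. The increments $a_j=b_j-b_{j-1}$ are jointly distributed as $g_j-\bar g$, where $g_1,\dots,g_n$ are independent $N(0,I_p)$ vectors with average $\bar g$.

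**Definition.** A *quadratic relaxation* is a problem

$$\min_w\ \tfrac12(Bw-Oy)^\top M(Bw-Oy)+\lambda\|w\|_1,\tag{3}$$

where $M\succeq0$ is any measurable function of $A$.

Substitute $x=C^+z+\alpha\mathbf 1$ in (2) and minimize over $(z,\alpha)$. The result is (3) with

$$M=\kappa(\kappa I+BB^\top)^{-1};$$

compare [13]. Problem (1) corresponds to $M=I$.

The kernel of $(w,y)\mapsto Bw-Oy$ consists exactly of the consistent pairs $(Cx,Ax)$. Hence (3) covers *every* nonnegative quadratic form in $(w,y)$ that vanishes on consistent pairs. This includes all left preconditioners and all matrix-valued couplings between $Cx$ and $w$.

### B. Recovery by SR3

**Theorem 1 (Exact Jumps).** *Fix $\varepsilon,\delta>0$, and let $n,s\to\infty$ with $(1+\varepsilon)m_*\le m\le n^{1-\delta}$. Let $S$ be $\Delta$-separated with $\Delta\ge n^{1+\delta}/m$, and let the signs be arbitrary. Suppose $\kappa,\lambda>0$ satisfy*

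$$\kappa=o\Big(\frac{n^2}m\Big),\qquad \nu\sqrt{\frac{\log s}m}=o\Big(\frac{\lambda n}{\kappa m}\Big),\qquad \frac{\lambda n}{\kappa m}\le\frac{w_{\min}}2 .$$

*Then, with probability tending to one, the optimal $\hat w$ in (2) is unique and $\operatorname{sign}\hat w=\operatorname{sign}w^\star$.*

The theorem covers monotone staircases, and it allows the value $\kappa=1$ used in [1].

### C. Optimality of SR3

**Theorem 2 (Lower Bound for All Quadratic Relaxations).** *Fix $\varepsilon,\delta\in(0,1)$. Let $n,s\to\infty$ with $s\le n^{1-\delta}$, $1\le\Delta=o(n/s)$ and $m\le(1-\varepsilon)m_*$. Draw $S$ uniformly from the $\Delta$-separated sets of size $s$, with independent uniform signs. For any jump heights, any $\nu\ge0$ and any rule $M=M(A)$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(\text{for some }\lambda>0,\ (3)\text{ has a minimizer with the signs of }w^\star\big)<1 .$$

The following calculation is only motivation. In the linearized certificate $B^\top MB_S\sigma$, the margin next to a jump is about $\frac12\operatorname{tr}M$. The other jumps create interference of variance about $\frac sn\operatorname{tr}(M^2BB^\top)$. By Cauchy–Schwarz, the squared margin divided by this variance is at most

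$$\frac n{4s}\operatorname{tr}(BB^\top)^{-1}\approx\frac{m^2}{ns}.$$

Equality holds for $M\propto(BB^\top)^{-1}$, which is SR3 with small $\kappa$. To survive at $2s$ sites, the ratio should exceed $2\log s$.

## III. Results

We now compare the relaxed and unrelaxed formulations. The comparison is analytical.

**Proposition 3 (Unrelaxed TV).** *Let $s\ge1$ and $m=o(n)$, and let $S$ be $\Delta$-separated with $\Delta\to\infty$. For any signs, heights and noise level, with probability tending to one, there is no $\lambda>0$ for which a solution $\hat x$ of (1) satisfies $\operatorname{sign}C\hat x=\operatorname{sign}w^\star$.*

**Problem setup.** Let $s\to\infty$, $s\le n^{1-\delta}$ and $\Delta=n/(s\log n)$. Draw positions and signs as in Theorem 2, with heights satisfying $\nu\sqrt{\log s/m}=o(w_{\min})$.

**Parameter selection.** For SR3, take $\kappa=1$ and $\lambda=mw_{\min}/(2n)$.

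**Results.** At $m=\lceil(1+\varepsilon)m_*\rceil$, the hypotheses of Theorem 1 hold with $\delta/3$ in place of $\delta$. All three results therefore apply to the same signals.

| Formulation | Measurements | Probability of the exact signed jump set |
|---|---|---|
| TV (1), best $\lambda$ | $o(n)$ | tends to $0$ |
| SR3 (2) | $\lceil(1+\varepsilon)m_*\rceil$ | tends to $1$ |
| Any relaxation (3), best $\lambda$ | at most $(1-\varepsilon)m_*$ | bounded away from $1$ |

## IV. Discussion and Outlook

For nearly evenly spaced jumps, the square-root barrier of [3] disappears from signal recovery [4]. Theorem 2 shows that such a barrier is present for randomly placed jumps when they must be read directly from an $\ell_1$-penalized quadratic fit. SR3 reaches this barrier with no tuning of $\kappa$.

Theorem 2 rules out consistency. We have not shown that the success probability tends to zero. The theorem does not cover nonconvex or weighted penalties, thresholding after the fit, or a matrix $M$ that depends on $y$, as it would if $\kappa$ were cross-validated. The threshold for the $\ell_0$ version of SR3 remains open.

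## Appendix

### Mathematical Preliminaries

Put $\ell=n/(2m)$. An event holds *w.o.p.* if it fails with probability $O(n^{-k})$ for every $k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\alpha Y$ w.o.p. for each $\alpha>0$. These bounds are uniform in deterministic parameters, so they survive unions over polynomially many cases.

We use Gaussian concentration, the standard bounds on extreme singular values, and the Hanson–Wright inequality [14]. We also use a consequence of [15, Prop. A.3]: for a standard Gaussian $p\times k$ matrix $G$ with $k\ge2p\ge4$ and $0<2et\le1$,

$$\mathbb P\big(\sigma_{\min}(G)\le t\sqrt k\big)\le(2et)^{k/2}.\tag{4}$$

#### Certificates and Optimality

For a set $T$, let $M_T=M^{1/2}(I-\Pi_T)M^{1/2}$, where $\Pi_T$ projects onto the range of $M^{1/2}B_T$. When the inverse exists, put

$$Z_T=(B_T^\top MB_T)^{-1},\qquad U_T=MB_TZ_T,\qquad u_T=U_T\sigma_T .$$

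For $i\in T$, block inversion gives

$$\begin{aligned}
(Z_T)_{ii}&=1/(b_i^\top M_{T\setminus i}b_i),& U_Te_i&=(Z_T)_{ii}M_{T\setminus i}b_i,\\
(Z_T\sigma_T)_i&=(Z_T)_{ii}(\sigma_i-b_i^\top u_{T\setminus i}),\quad& u_T&=u_{T\setminus i}+(\sigma_i-b_i^\top u_{T\setminus i})U_Te_i .
\end{aligned}\tag{5}$$

A minimizer of (3) with signed support $(S,\sigma)$ can exist only if $\sigma$ lies in the range of $B_S^\top MB_S$. If $Z_S$ exists, this minimizer and its dual vector are

$$\hat w_S=w_S^\star+Z_S(\nu B_S^\top M\xi'-\lambda\sigma),\qquad \hat c=B^\top u_S+\frac\nu\lambda B^\top M_S\xi',\tag{6}$$

and $\|\hat c\|_\infty\le1$ is necessary. Conversely, if $\hat w_S$ has signs $\sigma$ and $|\hat c_j|<1$ off $S$, then $\hat w$ is the unique minimizer.

#### Conditioning on the Jumps

Assume $s\le p$. Let $D_J$ be $D$ with the rows and columns in $J$ deleted. Let $h$ be the piecewise affine interpolant of $\sigma$, with $h_0=h_n=0$.

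Given $B_S$, each row of $B$ is the affine interpolant of its values on $S$ plus an independent $N(0,D_S^{-1})$ vector. Let the columns of $V$ be an orthonormal basis of $\ker B_S^\top$, and put $u_0=B_S(B_S^\top B_S)^{-1}\sigma$ and $X=V^\top B_{S^c}$. Then

$$B_{S^c}^\top u_0=h+\|u_0\|\zeta,\tag{7}$$

where $\zeta$ and the rows of $X$ are independent $N(0,D_S^{-1})$ vectors, independent of $B_S$. The inverse Wishart law gives

$$\|u_0\|^2\overset d=h^\top Dh/\chi^2_{p-s+1},\qquad h^\top Dh=\sum_j(h_j-h_{j-1})^2\le4(s+1)/\Delta .\tag{8}$$

### Theoretical Results

#### Spectral Properties of the Relaxed Operator

The first lemma is in the spirit of anisotropic local laws and dimension-free ridge estimates [16], [17]. We prove the form we need.

**Lemma 1.** *Let $\sqrt n\le m\le n^{1-\delta}$, $|J|=o(m)$ and $0\le\kappa=o(n^2/m)$. Let $X$ have $q\sim m$ independent $N(0,D_J^{-1})$ rows. Put*

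$$R=(\kappa I+XX^\top)^{-1},\quad P=X^\top RX,\quad K=(I+\mu D_J)^{-1},\quad [f]^2=f^\top K(I-K)f,$$

*where $\mu$ solves $\operatorname{tr}K+\kappa/\mu=q$. Then $\mu\sim\ell^2$, and for deterministic vectors $f,f'$:*

(a) $\|R\|\prec1/(m\mu)$ *and* $\mu\operatorname{tr}R-1\prec m^{-1/2}$;

(b) $f^\top(P-K)f'\prec m^{-1/2}[f][f']$;

(c) $\|RXf\|^2\le(2+o(1))[f]^2/(m\mu)$ *w.o.p.;*

(d) $\|D_J^{-1/2}(I-P)f\|^2\prec\mu[f]^2$.

*Proof.* The eigenvalues of $D$ are $4\sin^2(\pi k/2n)$. Interlacing and integral comparison give

$$\operatorname{tr}K=\frac n{\sqrt{1+4\mu}}+o(m),\qquad \operatorname{tr}K^2=\frac{n(1+2\mu)}{(1+4\mu)^{3/2}}+o(m).$$

Hence $\mu\sim\ell^2$ and $\operatorname{tr}K^2\sim m/2$.

Work in an eigenbasis of $D_J^{-1}$, with decreasing eigenvalues $\Sigma_k$. Then $K$ is diagonal with entries $K_k=\Sigma_k/(\Sigma_k+\mu)$. The columns of $X$ are $\Sigma_k^{1/2}g_k$, with independent standard Gaussian $g_k$.

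Let $R^{(k)}$ and $R^{(kl)}$ be $R$ with the indicated columns omitted. Interlacing gives $\Sigma_{3m}\gtrsim\mu$. Keeping only the first $3m$ columns shows that all these resolvents have norm $\lesssim1/(m\mu)$ w.o.p.

Omitting a column changes the trace by at most this norm. By Hanson–Wright, the numbers $\operatorname{tr}R$, $\gamma_k=g_k^\top R^{(k)}g_k$ and $\gamma_{kl}=g_l^\top R^{(kl)}g_l$ therefore lie in one interval of length $\prec m^{-1/2}/\mu$. The Sherman–Morrison formula gives, for $k\ne l$,

$$P_{kk}=\frac{\Sigma_k\gamma_k}{1+\Sigma_k\gamma_k},\qquad P_{kl}=\frac{\sqrt{\Sigma_k\Sigma_l}\;g_k^\top R^{(kl)}g_l}{(1+\Sigma_k\gamma_k)(1+\Sigma_l\gamma_{kl})}.$$

We have $\operatorname{tr}P+\kappa\operatorname{tr}R=q$. The increasing function $t\mapsto\sum_k\Sigma_kt/(1+\Sigma_kt)+\kappa t$ equals $q$ at $t=1/\mu$. So $1/\mu$ lies in the same interval, which proves (a). It follows that, for all $k,l$,

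$$(P-K)_{kl}\prec m^{-1/2}\sqrt{K_k(1-K_k)K_l(1-K_l)} .$$

Cauchy–Schwarz bounds the diagonal part of (b). The law of $P$ is invariant under conjugation by a diagonal matrix of random signs. Hanson–Wright in these signs bounds the off-diagonal part by $O_\prec\big((\sum_{k\ne l}f_k^2f_l'^2P_{kl}^2)^{1/2}\big)$. This proves (b).

For (c), increase $\kappa$ by $m^{3/4}\mu$ and mark the new quantities with a tilde. Since $d\mu/d\kappa=1/(q-\operatorname{tr}K^2)\sim2/m$,

$$K-\tilde K\preceq(2+o(1))m^{-1/4}K(I-K).$$

By (a), w.o.p.,

$$f^\top(P-\tilde P)f=m^{3/4}\mu\,f^\top X^\top R\tilde RXf\ge(1-o(1))m^{3/4}\mu\|RXf\|^2 .$$

Applying (b) to both $P$ and $\tilde P$ gives (c).

Finally, apply (b) to each coordinate of $(I-P)f$ and use $\Sigma_k(1-K_k)=\mu K_k$. The left side of (d) is then $\prec\mu[f]^2(1+\operatorname{tr}K^2/m)$. ∎

The kernel $K$ is explicit. Define $\vartheta\sim1/\ell$ by $\cosh\vartheta=1+1/(2\mu)$. Consider a gap $[i,i+d]$ between consecutive points of $J\cup\{0,n\}$, and let $j=i+t$ lie inside it. If $f$ is affine on the gap, solving the difference equation gives

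$$((I-K)f)_j=\frac{f_i\sinh\vartheta(d-t)+f_{i+d}\sinh\vartheta t}{\sinh\vartheta d},\qquad K_{jj}=\frac{\sinh\vartheta t\,\sinh\vartheta(d-t)}{\mu\sinh\vartheta\,\sinh\vartheta d}.\tag{9}$$

Suppose also that $|f|\le1$. Summing geometric series shows that the gap contributes $O(\ell)$ to $[f]^2$. When $d/\ell\to\infty$, it contributes $(f_i^2+f_{i+d}^2+o(1))\ell/2$.

#### Proof of Theorem 1

Divide the objective by $\kappa$, so that $M=(\kappa I+BB^\top)^{-1}$ and the penalty level is $\tau=\lambda/\kappa$. The hypotheses give

$$\ell\ge n^\delta/2,\qquad \Delta\ge n^\delta\ell,\qquad s\le n^{-\delta}m,\qquad s\ell\le m .$$

Apply Lemma 1 with $J=S$ and $X=V^\top B_{S^c}$. The vector $u_S$ minimizes $\kappa\|u\|^2+\|B^\top u\|^2$ subject to $B_S^\top u=\sigma$. Writing $u=u_0+Vv$ and using (7), we obtain

$$B_{S^c}^\top u_S=r+\|u_0\|(I-P)\zeta,\qquad r=(I-P)h .$$

Also $M_S=V(V^\top M^{-1}V)^{-1}V^\top=VRV^\top$.

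Let $j\notin S$ have distance $t$ from $S$. Put $\bar t=\min(t,\ell)$ and $\bar h=(I-K)h$. By (9),

$$1-|\bar h_j|\gtrsim\bar t/\ell,\qquad [e_j]^2\le K_{jj}\lesssim\bar t/\ell^2,\qquad [h]^2\sim s\ell .$$

*Step 1: two negligible terms.* By (8) and Lemma 1(d),

$$\|u_0\|\,((I-P)\zeta)_j\prec\sqrt{s\bar t/(m\Delta)}\le n^{-\delta/2}\sqrt{\bar t}/\ell .$$

Given $A$, the noise term of $\hat c_j$ in (6) is centered Gaussian. By Lemma 1(c), its standard deviation divided by $\bar t/\ell$ is w.o.p.

$$\lesssim\frac\nu{\tau\ell\sqrt{m\bar t}}=o\big((\bar t\log s)^{-1/2}\big).$$

At most $2s$ sites lie at each distance $t<\ell$, and there are at most $n$ others. A union bound gives $\hat c_j=r_j+o(\bar t/\ell)$ for all $j\notin S$, with probability tending to one.

*Step 2: sites with $t>\sqrt\ell$.* Lemma 1(b) gives $r_j-\bar h_j\prec\sqrt{\bar t}/\ell$. Hence $1-|r_j|\gtrsim\bar t/\ell$ w.o.p. at these sites.

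*Step 3: sites with $t\le\sqrt\ell$.* Let $i$ be the nearest jump. Put $t'=(D_S^{-1})_{jj}\sim t$ and $\varphi=D_S^{-1}e_j/t'$, which is the tent of height one at $j$ supported on its gap. Then

$$X=\beta\varphi^\top+X',\qquad \beta=Xe_j\sim N(0,t'I).$$

The matrix $X'$ is independent of $\beta$. Apart from its zero column, it satisfies Lemma 1 with $J=S\cup\{j\}$. Let $R'$ be its resolvent.

Put $v=RXh$, so that $r=h-X^\top v$ and $Xr=\kappa v$. Substituting the decomposition of $X$ gives

$$v=R'\big(\beta\,\varphi^\top r+X'h-(\beta^\top v)X'\varphi\big).$$

Since $\beta^\top v=h_j-r_j$, we get the exact identity

$$(h_j-r_j)(1+\beta^\top R'X'\varphi)=(\beta^\top R'\beta)\,\varphi^\top r+\beta^\top R'X'h .\tag{10}$$

For $J=S\cup\{j\}$, (9) gives $[\varphi]^2\lesssim\ell$ and $[h]^2\sim s\ell$. Lemma 1(a),(c) then give, w.o.p.,

$$\beta^\top R'X'\varphi=o(1),\qquad \beta^\top R'\beta\sim t/\ell^2,\qquad \|R'X'h\|^2\le(4+o(1))s/n .$$

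For $J=S$, the matrix $K$ has nonnegative entries and $(I-K)\varphi=\mu Ke_j/t'$. Thus $[\varphi]^2\le\mu(K\mathbf 1)_j/t'\lesssim\ell$. By Lemma 1(b) and (9), w.o.p.,

$$\varphi^\top r=\varphi^\top\bar h+O_\prec(\ell\sqrt{s/m})=(\sigma_i+o(1))\ell .$$

The right side of (10) is therefore $(\sigma_i+o(1))t/\ell+N_j$. Given $X'$, the term $N_j=\beta^\top R'X'h$ is centered Gaussian, with variance at most $(4+o(1))ts/n$ w.o.p.

Choose $\varepsilon'>0$ with $(1-\varepsilon')(1+\varepsilon)>1$. Up to superpolynomially small terms,

$$\mathbb P\big(|N_j|>(1-\varepsilon')t/\ell\big)\le2\exp\Big(-(1-o(1))(1-\varepsilon')^2\frac{tm^2}{2ns}\Big)\le2s^{-(1+c)t}$$

for some $c>0$. The sum over at most $2s$ sites for each $t\ge1$ tends to zero. Since $h_j=\sigma_i+o(t/\ell)$, we obtain $|r_j|\le1-\varepsilon't/(2\ell)$ at all these sites. Together with Steps 1 and 2, this gives $|\hat c_j|<1$ off $S$.

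*Step 4: signs on $S$.* Fix $i\in S$ and apply the same decomposition to $S\setminus i$. The site $i$ is at distance at least $\Delta$ from both ends of its gap. The $\prec$ estimates of Steps 1 and 2 give $b_i^\top u_{S\setminus i}=o(1)$ w.o.p. Lemma 1(b) and (9) give $b_i^\top M_{S\setminus i}b_i\sim1/(2\ell)$ w.o.p. By (5),

$$\tau(Z_S\sigma)_i=(\sigma_i+o(1))\frac{\lambda n}{\kappa m}.$$

The noise in $\hat w_i$ has conditional variance at most $\nu^2\|M\|(Z_S)_{ii}\prec\nu^2/(m\ell)$, by Lemma 1(a) with $J=\emptyset$. It is therefore $o(w_{\min})$ w.o.p., and $\hat w_S$ has signs $\sigma$. ∎

#### Proof of Proposition 3

If $p<s$, then almost surely $\sigma\notin\operatorname{range}B_S^\top$. Otherwise, (6) and (7) with $M=I$ give, off $S$,

$$\hat c=h+\|u_0\|\zeta+(\nu/\lambda)\|V^\top\xi'\|\zeta',$$

where $\zeta'$ is an independent copy of $\zeta$. On some gap, the squared slope of $h$ is at most $h^\top Dh/n$. By (8), this slope is $o_P(\|u_0\|)$.

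Let $i\in S$ be an endpoint of that gap. For fixed $k$, the values of $\sigma_i(\zeta,\zeta')$ at the $k$ sites of the gap nearest to $i$ converge in law to a planar Gaussian walk. By the Hewitt–Savage law, this walk almost surely visits $(1,\infty)^2$. At such a site, $\sigma_i\hat c_j>1$ for every $\lambda>0$, provided $k$ times the absolute slope is below $\|u_0\|$. Let $n\to\infty$ and then $k\to\infty$. ∎

#### Estimates Valid for Every Relaxation

Call $(S,\sigma)$ *certified* if $Z_S$ exists and $\|B^\top u_S\|_\infty\le1$.

**Lemma 2 (Adjacent jumps).** *Suppose all four signed sets obtained from $(T,\sigma_T)$ by adding $j$ or $j-1$, with either sign, are certified. Suppose also that*

$$\rho:=\frac{a_j^\top M_Ta_j}{b_j^\top M_Tb_j}\in(0,1).$$

*Then $|b_j^\top u_T|\le1$ and $|a_j^\top u_T|\le2\rho/(2-\rho)^2$.*

*Proof.* Put $z=b_j^\top u_T$ and $z'=b_{j-1}^\top u_T$. In the semi-inner product defined by $M_T$, let

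$$\alpha=\frac{\langle b_j,b_{j-1}\rangle}{\langle b_j,b_j\rangle},\qquad \alpha'=\frac{\langle b_j,b_{j-1}\rangle}{\langle b_{j-1},b_{j-1}\rangle}.$$

Both are positive because $\rho<1$. The distance from $b_j$ to the line through $b_{j-1}$ is at most the length of $a_j$, so $\alpha\alpha'\ge1-\rho$.

By (5), the four certificates imply

$$|z'-\alpha z|\le1-\alpha,\qquad |z-\alpha'z'|\le1-\alpha' .$$

Thus $\alpha,\alpha'\le1$, and $\rho>0$ forces $\alpha\alpha'<1$. Now

$$\begin{aligned}(1-\alpha\alpha')z&=(z-\alpha'z')+\alpha'(z'-\alpha z),\\ (1-\alpha\alpha')(z-z')&=(1-\alpha)(z-\alpha'z')-(1-\alpha')(z'-\alpha z).\end{aligned}$$

The first identity gives $|z|\le1$. The second gives

$$|z-z'|\le\frac{2(1-\sqrt{\alpha\alpha'})^2}{1-\alpha\alpha'}=\frac{2(1-\alpha\alpha')}{(1+\sqrt{\alpha\alpha'})^2}\le\frac{2\rho}{(2-\rho)^2}.\qquad∎$$

The next lemma holds simultaneously for all test matrices, which is what allows $M$ to depend on $A$. We write $\|\cdot\|_*$ for the nuclear norm.

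**Lemma 3.** *Let $s\to\infty$, $s\le n^{1-\delta}$ and $m=\lfloor(1-\varepsilon)m_*\rfloor$. There is a constant $C_0$, and for each $\eta\in(0,1/4]$ a constant $c_\eta>0$, such that the following hold with probability tending to one.*

(a) *For every $p\times p$ matrix $N$,*
$$\frac1n\sum_j|a_j^\top Na_j-\operatorname{tr}N|\le C_0\Big(\sqrt{\|N\|\,\|N\|_*}+\ell^{-1/2}\|N\|_*\Big).$$

(b) *For every unit vector $v$, at most $n/(s\log s)$ indices satisfy $(a_j^\top v)^2>C_0(1+s/\ell)\log s$.*

(c) *For every $N\succeq0$, each of the inequalities $a_j^\top Na_j\ge c_\eta\operatorname{tr}N$ and $b_j^\top Nb_j\ge c_\eta\ell\operatorname{tr}N$ fails for at most $\eta n$ indices.*

(d) *If $E$ omits at most $\eta n$ indices, then $\operatorname{tr}(B_EB_E^\top)^{-1}\le(1+C_0\sqrt\eta)/\ell^2$.*

*Proof.* Write $a_j=g_j-\bar g$ and $G_E=[g_j]_{j\in E}$. We may assume $\sqrt n\|\bar g\|\le2\sqrt p$. Centering then changes each Gaussian matrix below by a rank-one matrix of norm at most $2\sqrt p$.

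(a) Consider the supremum of $\big|\|N^{1/2}G_E\|_F-\sqrt{|E|}\big|$ over $N\succeq0$ with trace one and norm at most $t$. It is $\sqrt t$-Lipschitz in $G_E$, and its mean is $O(\sqrt p)$ by the singular value bounds. Take a union bound over all $E$ and the $O(\log p)$ relevant dyadic values of $t$. After centering, this gives

$$\Big|\sum_{j\in E}(a_j^\top Na_j-1)\Big|\lesssim\sqrt{pn}+n\sqrt{\|N\|}.$$

Choose $E$ according to the sign of the summand. For general $N$, symmetrize and split into positive and negative parts.

(b) With $k=\lceil n/(s\log s)\rceil$, a union bound gives $\max_{|E|=k}\|G_E\|^2\lesssim p+k\log(en/k)$. Divide by $k$.

(c) It suffices to prove, for all $|E|\ge\eta n$, that

$$\sum_{j\in E}a_ja_j^\top\succeq c_\eta nI,\qquad \sum_{j\in E}b_jb_j^\top\succeq c_\eta n\ell I.\tag{11}$$

The first bound follows from (4) and a union over at most $2^n$ sets.

For the second, split the indices into residue classes modulo $d=\lfloor\alpha\ell\rfloor$, with $\alpha$ a small constant. Consider a subset of one class with $k+1\ge\eta n/(2d)$ elements. The normalized increments of the uncentered walk between its consecutive elements form a standard Gaussian $p\times k$ matrix. By (4) and a union over at most $d\,2^{2n/d}$ subsets, all these matrices have least singular value at least $c\sqrt k$, where $c$ depends only on $\eta$.

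Since $k\gtrsim\eta m/\alpha$, centering loses at most half of this bound when $\alpha$ is small. Each increment spans at least $d$ sites, so the subset satisfies $\sum b_jb_j^\top\succeq(c^2dk/16)I$. Classes containing at least $\eta n/(2d)$ points of $E$ account for at least $\eta n/2$ of its points. Summing over these classes proves (11).

(d) Put $W=BB^\top$ and $W_E=B_EB_E^\top$. Lemma 1 with $J=\emptyset$ and $\kappa=0$ gives $\operatorname{tr}W^{-1}\sim\ell^{-2}$ and $\max_jb_j^\top W^{-1}b_j\lesssim1/\ell$. Thus $W^{-1/2}(W-W_E)W^{-1/2}$ has trace $O(\eta m)$, and only $O(\sqrt\eta\,m)$ of its eigenvalues exceed $\sqrt\eta$.

On a subspace of that codimension, $W_E^{-1}\preceq(1-\sqrt\eta)^{-1}W^{-1}$ as quadratic forms. On its orthogonal complement, use $\|W_E^{-1}\|\lesssim1/(n\ell)$, which is (11) with $\eta=1/4$. Adding the two traces proves (d). ∎

#### Proof of Theorem 2

We tilt the signs of the other jumps so that they imitate a one-site displacement of a chosen jump. A truncated second moment, a standard device in detection lower bounds, then transfers the resulting failure to uniform signs.

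*Step 0: reductions.* A relaxation may ignore measurements, so assume $m=\lfloor(1-\varepsilon)m_*\rfloor$. Then $\ell\ge n^{\delta/3}$ for large $n$.

If $Z_S$ does not exist, $\sigma$ lies in the required proper subspace with probability at most $1/2$. If some $|b_j^\top u_S|>1$, symmetry of the noise in (6) gives failure for all $\lambda$ with probability at least $1/2$. Hence

$$\mathbb P(\text{failure})\ge\tfrac12\,\mathbb P(\text{not certified}).$$

Suppose the theorem is false. Along a subsequence we can then fix $A$, and hence $M$, so that $(S,\sigma)$ is certified with probability tending to one. By a diagonal argument, we can also require the conclusions of Lemma 3 for each rational $\eta$ and all large $n$. From now on only the signal is random.

Let $j$ be a uniform element of $S$, and put $T=S\setminus j$. Given $T$, the index $j$ is uniform on $(1-o(1))n$ sites, because $s\Delta=o(n)$. Likewise, a random ordered pair of jumps, given the rest, is uniform on $(1-o(1))n^2$ pairs. Write

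$$U=U_T,\qquad U_i=Ue_i,\qquad \omega_i=(Z_T)_{ii},\qquad \omega=(Z_S)_{jj},\qquad \rho=\omega\,a_j^\top M_Ta_j .$$

We will choose a small constant $\varepsilon_1$, then a large integer $\Gamma$, then a small constant $\eta$.

*Step 1: consequences of success.* The laws of $(T,j)$ and $(T,j-1)$ differ by $o(1)$ in total variation. So all four signed sets in Lemma 2 are certified with probability tending to one. Lemma 3(a),(c) show that $\rho=O_P(1/\ell)$, and that $\rho>0$ with probability tending to one.

For uniform signs, the Paley–Zygmund inequality gives $\mathbb P(|v^\top\sigma_T|\ge\|v\|/2)\ge3/16$. Lemma 2 therefore implies, with probability tending to one,

$$\|U^\top b_j\|\le2,\qquad \|U^\top a_j\|\le2\rho .\tag{12}$$

Applying Lemma 3(c) to $UU^\top$ and Lemma 3(a) to $M_T$ yields

$$\|U\|_F=O_P(\rho)=O_P(\omega\operatorname{tr}M_T).\tag{13}$$

Let $\mathcal L$ be the event that $\omega$ is among the $\lceil\eta s\rceil$ smallest diagonal entries of $Z_S$. Then $\mathbb P(\mathcal L)\ge\eta-o(1)$. Block inversion gives $(Z_S)_{ii}=\omega_i+\omega(U_i^\top b_j)^2$. When $\mathcal L$ and (12) hold, it follows that

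$$\omega_i\ge(1-\eta)\omega\quad\text{for all but }2\eta s\text{ indices }i\in T.\tag{14}$$

Recall that $U_i=\omega_iM_{T\setminus i}b_i$ and $0\preceq M_T\preceq M_{T\setminus i}$. Apply Lemma 3(c) to $M_{T\setminus i}^2$ for a uniform $i\in T$, followed by Markov's inequality. With probability arbitrarily close to one, at least half of the indices satisfy $\|U_i\|^2\ge c\,\omega_i^2\ell\|M_T\|_F^2$, for a suitable $c>0$. Together with (13) and (14), this gives

$$\|M_T\|_F=O_P\big(\operatorname{tr}M_T/\sqrt{s\ell}\big)\quad\text{on }\mathcal L.\tag{15}$$

*Step 2: normalization.* Let $F_0$ be spanned by $s$ leading eigenvectors of $M$. Let $F\supseteq F_0$ be any deterministic subspace of dimension $o(s\ell)$. Let $\Pi_0$ and $\Pi$ project onto $F_0^\perp$ and $F^\perp$. Then

$$\operatorname{tr}M_T\ge\operatorname{tr}\Pi_0M\ge\operatorname{tr}\Pi M\ge\operatorname{tr}M_T-\sqrt{\dim F}\,\|M_T\|_F .$$

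The first inequality is Ky Fan's, and the last uses $M\succeq M_T$. By (15), $\operatorname{tr}\Pi_0M>0$. Certificates are invariant under scaling of $M$, so we normalize $\operatorname{tr}\Pi_0M=1$.

It follows that $\operatorname{tr}\Pi M\to1$, and that $\operatorname{tr}M_T=1+o_P(1)$ on $\mathcal L$. Lemma 3(a), (13) and (15) now give

$$\rho=(1+o_P(1))\omega,\qquad \|U\|_F=O_P(\omega)\quad\text{on }\mathcal L.\tag{16}$$

*Step 3: test vectors independent of the signal.* For every site $i$, put

$$f_i=\frac{\sqrt n}\ell\,\Pi Mb_i,\qquad v_i=\frac{f_i}{\sqrt{1+\|f_i\|^2/\Gamma^2}},\qquad \bar v=\frac1n\sum_i\|v_i\|^2 .$$

Then $\|v_i\|\le\Gamma$. We choose $F$ so that

$$\frac1n\sum_iv_iv_i^\top\preceq\frac I{s\sqrt\ell}.\tag{17}$$

Start from $F=F_0$. The nonnegative potential $\frac1n\sum_i\log(1+\|f_i\|^2/\Gamma^2)$ is $O(\log n)$, because $\|\Pi_0M\|\le1$ and Lemma 3(a) implies $\|b_i\|\lesssim n$. While (17) fails, add a leading unit eigenvector $z$ of its left side to $F$. This lowers the potential by at least

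$$\frac1{n\Gamma^2}\sum_i(z^\top v_i)^2\ge\frac1{\Gamma^2s\sqrt\ell}.$$

The process stops with $\dim F=O(s\sqrt\ell\log n)=o(s\ell)$, as Step 2 requires.

We claim that $\bar v\ge1-\varepsilon_1$ when $\Gamma$ is large. Let $E=\{i:\|f_i\|^2\le\Gamma\}$. Each index outside $E$ has $\|v_i\|^2\ge\Gamma/2$, so the claim holds if more than $2n/\Gamma$ indices are omitted. Otherwise, Cauchy–Schwarz and Lemma 3(d) give

$$1-o(1)=(\operatorname{tr}\Pi M)^2\le\|\Pi MB_E\|_F^2\operatorname{tr}(B_EB_E^\top)^{-1}\le(1+1/\Gamma)\big(1+C_0\sqrt{2/\Gamma}\big)\bar v ,$$

which proves the claim.

*Step 4: the tilt.* Define

$$\theta_i=\gamma\,a_j^\top v_i\quad(i\in T),\qquad \gamma^2=\frac{2(1-2\varepsilon_1)\log s}{s\bar v},\qquad Y=[v_i]_{i\in T}.$$

Chebyshev's inequality gives $\|Y\|_F^2=(1+o_P(1))s\bar v$. By (17),

$$\mathbb E\|Y^\top Y\|_F^2\lesssim s,\tag{18}$$

so $\|Y\|=O_P(s^{1/4})$. Lemma 3(a) for $YY^\top$, and Lemma 3(b) with a union over $i\in T$, give

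$$\|\theta\|^2=(2-4\varepsilon_1+o_P(1))\log s,\qquad \|\theta\|_\infty=o_P(1).$$

Next apply Lemma 3(a) to $YU^\top$. Its operator norm is at most $\|Y\|\|U\|_F$, and its nuclear norm is at most $\Gamma\sqrt s\|U\|_F$. Therefore

$$\theta^\top U^\top a_j=\gamma\sum_{i\in T}v_i^\top U_i+o_P(\|U\|_F).$$

Let $v_i'$ be the component of $v_i$ orthogonal to all $v_k$ with $k\in T\setminus i$. By (17), $\mathbb E\sum_{i\in T}\|v_i-v_i'\|^2\lesssim s/\sqrt\ell$. Replacing $v_i$ by $v_i'$ in the last display thus costs $o_P(\|U\|_F)$.

The vector $v_i'$ is orthogonal to $F$, and hence to $Mb_k$ for every $k\in T\setminus i$. By (5),

$$v_i'^\top U_i=\omega_i\,v_i'^\top Mb_i\ge\omega_i\frac\ell{\sqrt n}\|v_i'\|^2 .$$

Using (14) and (16), we obtain on $\mathcal L$

$$\frac{\theta^\top U^\top a_j}\rho\ge(1-\eta)\Big(1-\frac{2\eta\Gamma^2}{\bar v}\Big)\frac{\gamma\ell s\bar v}{\sqrt n}-o_P(1),\qquad \frac{\gamma\ell s\bar v}{\sqrt n}=\frac{m_*}{2m}\sqrt{(1-2\varepsilon_1)\bar v}.$$

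Since $m_*/m\ge1/(1-\varepsilon)>1+\varepsilon$, we can choose the constants so that the main term exceeds $(1+\varepsilon)/2$ by a fixed amount.

Call $(T,j)$ *good* if $T\cup\{j\}$ and $T\cup\{j-1\}$ are both separated sets of size $s$, the quantities above are defined, and

$$0<\rho\le\alpha_n,\qquad \|\theta\|_\infty\le\alpha_n,\qquad \|\theta\|^2\le(2-3\varepsilon_1)\log s,$$

$$\|U^\top a_j\|\le2\rho,\qquad \theta^\top U^\top a_j\ge(1+\varepsilon)\rho/2 .$$

Here $\alpha_n\to0$ slowly enough. Goodness does not depend on the signs, and we have shown that it has probability at least $\eta/2$ for large $n$.

*Step 5: change of measure.* For a good pair, $L=\prod_{i\in T}(1+\theta_i\sigma_i)$ is the density of independent signs with means $\theta_i$. Under this law, $a_j^\top u_T$ has mean at least $(1+\varepsilon)\rho/2$ and variance at most $4\rho^2$. By Cantelli's inequality, it exceeds $(1+\varepsilon/2)\rho/2$ with probability at least $\varepsilon^2/65$. For large $n$, Lemma 2 then forces one of the four signed sets to be uncertified.

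Under the same law, $\log L$ has mean $(\frac12+o(1))\|\theta\|^2$ and variance $O(\log s)$. Hence $L\le s^{1-\varepsilon_1}$ with probability tending to one. Put

$$L^*(T,j)=L\cdot\mathbf 1\{(T,j)\text{ is good and }L\le s^{1-\varepsilon_1}\}.$$

All separated sets are equally likely. So for some $\iota\in\{0,1\}$ and a constant $c>0$,

$$\mathbb E\big[\bar L\,\mathbf 1\{(S,\sigma)\text{ is not certified}\}\big]\ge c,\qquad \bar L=\frac1s\sum_{k\in S}L^*(S\setminus k,\,k+\iota).\tag{19}$$

It remains to bound $\mathbb E\bar L^2$. The diagonal terms contribute at most $s^{-\varepsilon_1}$. For $k\ne k'$, the expectation over signs of the product of the two terms is at most $\min(e^Q,s^{1-\varepsilon_1})$, where

$$Q=\gamma^2\,a_{k+\iota}^\top\Big(\sum_{i\in S\setminus\{k,k'\}}v_iv_i^\top\Big)a_{k'+\iota}.$$

Indeed, without truncation each shared sign contributes a factor $1+\theta_i\theta_i'$, where $\theta,\theta'$ are the two tilts, while $\sigma_k$ and $\sigma_{k'}$ each contribute a factor one. Truncation gives the second bound.

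Lemma 3(a) implies $\frac1n\sum_ja_ja_j^\top\preceq O(1)I$. Averaging over the pair $(k,k')$ and using (18), we find

$$\mathbb EQ^2\lesssim\gamma^4s\lesssim\log^2s/s .$$

Consequently,

$$\mathbb E\bar L^2\le s^{-\varepsilon_1}+e+s^{1-\varepsilon_1}\,\mathbb P(Q>1)=e+o(1).$$

Cauchy–Schwarz in (19) now gives $\mathbb P(\text{not certified})\ge c^2/3$ for large $n$. This contradicts Step 0. ∎
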